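\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\Z}{\mathbf Z}
\newcommand{\Q}{\mathbf Q}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\PP}{\mathbf P}
\newcommand{\mce}{\mathcal E}
\newcommand{\mcf}{\mathcal F}
\newcommand{\bmat}{\left(\begin{matrix}}
\newcommand{\emat}{\end{matrix}\right)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\GL}{GL}

\title[Alternate minimization and totally real numbers]{Alternate minimization, diophantine approximation, and totally real numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{11J68, 11J13, 11B37, 11C20, 37P55.}
\keywords{Alternate minimization, Sinkhorn limits, simultaneous approximation, totally real fields, heights.}

\begin{document}

\begin{abstract}
Alternate row and column scaling of a positive rational matrix produces rational approximations to a doubly stochastic limit. We prove that, outside a sparse set of iterations, only totally real numbers are approximated with a positive diophantine exponent, and that the exponent of the whole matrix bounds the degree of the limit, whatever the size of the matrix. In the same sense, a row approximates with exponent greater than $1$ only if the limit is quadratic. Every real quadratic field occurs, with exponent $2$.
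\end{abstract}

\maketitle

\section{Rational approximation by alternate minimization}

Throughout this paper, $A=(a_{i,j})$ is an $n\times n$ matrix with positive rational coordinates, and $A^t$ is its transpose. Put $A^{(0)}=A$. For odd $\ell$, divide each column of $A^{(\ell-1)}$ by its sum to obtain $A^{(\ell)}$. For even $\ell\geq 2$, do the same with the rows. By a theorem of Sinkhorn~\cite{sink}, the matrices $A^{(\ell)}$ converge, and their limit $S(A)$ is the only doubly stochastic matrix of the form $DAD'$ with $D$ and $D'$ positive diagonal.

For a vector $u$ with nonzero coordinates, let $1/u$ be the vector of reciprocals, and let $[u]$ be the corresponding point of projective space. If
\[
x_0=(1,\ldots,1)^t,\qquad y_k=1/(A^tx_k),\qquad x_{k+1}=1/(Ay_k),
\]
then
\begin{equation}\label{xy}
A^{(2k+1)}=\diag(x_k)A\diag(y_k),\qquad A^{(2k+2)}=\diag(x_{k+1})A\diag(y_k).
\end{equation}
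A column of $A^{(2k+1)}$ determines $[x_k]$, and a row determines $[y_k]$. Hence $[x_k]$ and $[y_k]$ converge to points with positive coordinates. The \emph{limit field} $K(A)$ is the field generated by the coordinates of $S(A)$. It is a number field, and it is also the field of definition of each of these two points.

For example, for $A=\bmat 3&2\\4&3\emat$ the $(1,1)$ coordinates are $3/7,\ 15/29,\ldots$, and they tend to $9-6\sqrt2$. A term with denominator $q$ has error $O(q^{-2})$, as in a continued fraction. For the matrix
\begin{equation}\label{cube}
A=\bmat 2&2&1\\2&1&1\\1&1&1\emat
\end{equation}
the $(1,3)$ coordinates are $1/3,\ 10/37,\ 2773/10617,\ldots$, and Nathanson~\cite[Section~9]{nath2} showed that they tend to $2^{1/3}-1$.

Nathanson~\cite[Section~1 and Problem~3]{nath1} proposed the algorithm as a source of simultaneous rational approximations to irrational numbers, and asked about their rate of convergence. The arithmetic form of this question compares the error with the denominator. Call a set of positive integers \emph{sparse} if it has $O(\log L)$ elements up to $L$. Let $q_\ell$ be the least common denominator of the coordinates of $A^{(\ell)}$, and let $\|\cdot\|$ be the maximum norm. For $K(A)\neq\Q$, the \emph{exponent} $\omega(A)$ is the supremum of the numbers $\delta\geq0$ for which the set of $\ell$ satisfying
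\begin{equation}\label{exponent}
\|A^{(\ell)}-S(A)\|\leq q_\ell^{-\delta}
\end{equation}
is not sparse. An algebraic number is \emph{totally real} if all of its conjugates are real. We prove three results, each for all $n$ and all $A$ with $K(A)\neq\Q$.

\begin{enumerate}
\item A number that is not totally real is not approximated with positive exponent, outside a sparse set of $\ell$, by any coordinate of $A^{(\ell)}$ or any rational function of the coordinates that is regular at $S(A)$ (Theorem~\ref{thm:real}). In particular, no matrix does this for $2^{1/3}-1$.
\item If $\omega(A)>0$, then $K(A)$ lies in a totally real Galois field whose group embeds in $\GL_d(\Z)$ for some $d\leq1/\omega(A)$ (Theorem~\ref{thm:degree}). Thus $[K(A):\Q]$ divides $(2d)!$. The bound on $d$ is sharp: for a real multiquadratic field of degree $2^s$, the supremum of the exponents is exactly $1/s$.
\item Rounding approximates any real vector to within $1/q$ by fractions with denominator $q$. The fields for which the rows of $A^{(\ell)}$ can improve on this by a power of $q$, on a set of $\ell$ that is not sparse, are exactly the real quadratic fields (Theorems~\ref{thm:pell} and~\ref{thm:rows}).
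\end{enumerate}

For nonsingular $3\times3$ matrices whose limit has degree greater than $2$, we show in Section~\ref{sec:three} that $\log q_\ell=2^{\ell+o(\ell)}$. We do not decide whether the sparse sets are always finite, or whether every totally real field occurs with positive exponent.

The questions in~\cite{nath1} about finite termination were answered by Ekhad and Zeilberger~\cite{ez} and by Cohen and Nathanson~\cite{cn}. Knight~\cite{knight} bounds the error, as a function of $\ell$, in terms of the singular values of $S(A)$, and Rowland and Wu~\cite{rw} study polynomial equations for $S(A)$. These results do not estimate denominators. The difficulty is to exclude massive cancellation in the fractions. For orbits of general rational maps, the height gap theorem of Bell, Hu, and Satriano~\cite{bhs} gives growth of order $\log\ell$, whereas we need growth faster than $\ell$. Exponential lower bounds, such as those of Xie~\cite{xie}, require hypotheses on dynamical degrees and on the density of the orbit. We use instead the fact that the linearized algorithm has positive real eigenvalues.

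The real analytic interpolation of an orbit near an attracting fixed point was used by Scanlon~\cite{scanlon} for the dynamical Mordell--Lang problem. In Section~\ref{sec:orbits} we combine it with the determinant method of Bombieri and Pila~\cite{bp}. Corvaja and Zannier~\cite{cz} proved related results for power series with algebraic coefficients at $S$-unit points. Our series may have transcendental coefficients.

\section{Approximation by $2\times2$ matrices and their tensor products}

\begin{theorem}\label{thm:pell}
Let $m,u,v$ be positive integers with $u^2-mv^2=1$, let $\varepsilon=u+v\sqrt m$, and let
\[
A=A_\varepsilon=\bmat u&v\\ mv&u\emat.
\]
Then $K(A)=\Q(\sqrt m)$, and
\[
\|A^{(\ell)}-S(A)\|\ll\varepsilon^{-2\ell},\qquad q_\ell\ll\varepsilon^{2\ell}.
\]
For even $\ell$, each row of $A^{(\ell)}$ has a common denominator $q\ll\varepsilon^\ell$, and so has error $O(q^{-2})$.
\end{theorem}

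\begin{proof}
By~\cite[Theorem~3]{nath1}, the coordinates of $S(A)$ are $u/\varepsilon$ and $1-u/\varepsilon$. Let $P$ be the matrix that exchanges two coordinates, so that $[1/w]=[Pw]$. Then $[x_k]$ and $[y_k]$ are represented by the integer vectors $M^kx_0$ and $PA^tM^kx_0$, where $M=PAPA^t$. The positive matrix $M$ has determinant $1$ and trace $2(u^2+mv^2)$, and so its eigenvalues are $\varepsilon^{\pm2}$. Each of the two integer vectors therefore has the form $\varepsilon^{2k}w+\varepsilon^{-2k}w'$ with $w$ positive. The estimates follow, because the coordinates of $A^{(2k+1)}$ and $A^{(2k+2)}$ are $a_{i,j}x_{k,i}/(A^tx_k)_j$ and $a_{i,j}y_{k,j}/(Ay_k)_i$, respectively.
\end{proof}

Pell's equation is solvable for every nonsquare $m$, and so every real quadratic field occurs in Theorem~\ref{thm:pell}.

\begin{corollary}\label{cor:tensor}
Let $K=\Q(\sqrt{m_1},\ldots,\sqrt{m_s})$ be a real field of degree $2^s>1$. For every $\delta<1/s$ there is a positive integer matrix $A$ with $K(A)=K$ and $\omega(A)>\delta$.
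\end{corollary}

\begin{proof}
Choose units $\varepsilon_i\in\Q(\sqrt{m_i})$ as in Theorem~\ref{thm:pell}, and let $A=A_{\varepsilon_1}\otimes\cdots\otimes A_{\varepsilon_s}$. Both scaling operations commute with tensor products. The coordinates of $S(A_{\varepsilon_i})$ are sums of coordinates of $S(A)$, and so $K(A)=K$. Theorem~\ref{thm:pell} gives
\[
\omega(A)\geq\frac{\min_i\log\varepsilon_i}{\sum_i\log\varepsilon_i}.
\]
Replace the units by powers whose logarithms have ratios close to $1$.
\end{proof}

\section{Orbits that converge to a fixed point}\label{sec:orbits}

Let $h$ denote the absolute logarithmic height of an algebraic number or of a projective point. The absolute values of a number field are normalized so that the product formula holds and $h([u])=\sum_v\log\max_i|u_i|_v$.

Let $\mce$ be the algebra of germs of real functions at $t=+\infty$ that is generated by $t$ and by the functions
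\[
\Psi(t^{b_1}\gamma_1^t,\ldots,t^{b_s}\gamma_s^t),
\]
where $\Psi$ is a real power series that converges near $0$, the $b_i$ are nonnegative integers, and $0<\gamma_i<1$. Collecting terms, we expand each $g\in\mce$ as an absolutely convergent series $\sum c_{b,\gamma}t^b\gamma^t$, in which only finitely many terms have $\gamma$ above any given positive bound. If some coefficient is nonzero, then Taylor's theorem gives
\begin{equation}\label{leading}
g(t)\sim c_{b,\gamma}t^b\gamma^t,
\end{equation}
where $(\gamma,b)$ is the lexicographically largest pair with $c_{b,\gamma}\neq0$. It follows that the expansion is unique and that $\mce$ is an integral domain. Let $\mcf$ be its field of fractions. Two elements of $\mcf$ that agree at infinitely many positive integers are equal. The ring $\mce$ is closed under differentiation, and the shift $(\sigma g)(t)=g(t+1)$ is an automorphism of $\mce$ and of $\mcf$.

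\begin{lemma}\label{lem:PD}
Let $f$ be a real analytic map with a fixed point $p\in\R^m$, and suppose that the eigenvalues $\lambda_1,\ldots,\lambda_m$ of $f'(p)$ lie in $(0,1)$. Let $z_{k+1}=f(z_k)$ and $z_k\to p$. There are analytic coordinates $u_1,\ldots,u_m$ centered at $p$, and polynomials $w_i$, such that
\[
u_i(z_k)=w_i(k)\lambda_i^k
\]
for all large $k$. If the $\lambda_i$ are multiplicatively independent, then the $w_i$ are constant.
\end{lemma}

\begin{proof}
Order the eigenvalues decreasingly. By the Poincar\'e--Dulac theorem~\cite[Chapter~5]{arnold}, there are complex analytic coordinates in which $f$ is
\[
u_i\mapsto\lambda_iu_i+Q_i(u_1,\ldots,u_{i-1}),
\]
where $Q_i$ is a linear combination of monomials $u^\alpha$ with $\lambda^\alpha=\lambda_i$. By induction on $i$, the first difference of $u_i(z_k)/\lambda_i^k$ is a polynomial in $k$. In the independent case, every $Q_i$ is zero.
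\end{proof}

Consequently, if $R$ is real analytic at $p$, then $R(z_k)=\xi(k)$ for all large $k$, where $\xi\in\mce$ is a convergent power series in the finitely many functions $t^b\lambda_i^t$ with $w_i\neq0$ and $b\leq\deg w_i$. To obtain real coefficients, take real parts.

An \emph{exponential polynomial} is a finite sum $\sum_\gamma P_\gamma(t)\gamma^t$ with polynomial coefficients $P_\gamma$. Its \emph{roots} are the numbers $\gamma$ with $P_\gamma\neq0$. We use the same words when the $P_\gamma$ are vectors of polynomials.

\begin{theorem}\label{thm:orbit}
In Lemma~\ref{lem:PD}, suppose that $f$ is a rational map defined over $\Q$ and that $z_k\in\Q^m$. Let $R$ be a rational function over $\Q$ that is regular at $p$. If, for some $C$, the set of $k$ with
\begin{equation}\label{small}
h(R(z_k))\leq Ck
\end{equation}
is not sparse, then there are exponential polynomials $U_1$ and $U_2$, with positive algebraic roots, such that $R(z_k)=U_2(k)/U_1(k)$ for all large $k$.
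\end{theorem}

\begin{proof}
The point $p$ is an isolated complex solution of $f(z)=z$, and so $p$ and the $\lambda_i$ are algebraic. Renumber so that $\lambda_1,\ldots,\lambda_r$ is a maximal multiplicatively independent family of eigenvalues. The germs $t,\lambda_1^t,\ldots,\lambda_r^t$ are algebraically independent. Let
\[
L_0=\R(t,\lambda_1^t,\ldots,\lambda_r^t)\subset\mcf,
\]
and let $\xi\in\mce$ interpolate $R(z_k)$.

We first prove that $\xi$ is algebraic over $L_0$. Suppose not, and fix a large integer $J$. The $N=J^{r+2}$ germs
\[
\xi^at^b(\lambda_1^{e_1}\cdots\lambda_r^{e_r})^t,\qquad 0\leq a,b,e_1,\ldots,e_r<J,
\]
are linearly independent. Call them $g_1,\ldots,g_N$. They are analytic, so the Wronskians of $g_1,\ldots,g_j$, for $1\leq j\leq N$, are nonzero elements of $\mce$. By~\eqref{leading}, there is a half line on which none of these Wronskians vanishes. By the generalized Rolle theorem~\cite{polya}, a nonzero linear combination of the $g_i$ has fewer than $N$ zeros on that half line.

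The solutions of~\eqref{small} are not sparse, so there are arbitrarily large $B$ for which $[B,2B]$ contains $N$ distinct solutions $k_1,\ldots,k_N$. For large $B$,
\[
\Theta=\det(g_i(k_j))
\]
is a nonzero element of the number field $\Q(\lambda_1,\ldots,\lambda_r)$. In what follows, $C_1,C_2,C_3$ do not depend on $J$ or $B$. We have
\[
h(\Theta)\leq\log N!+J\sum_{j=1}^N\Big(h(\xi(k_j))+\log k_j+k_j\sum_{i=1}^rh(\lambda_i)\Big)\leq\log N!+C_1NJB.
\]
Liouville's inequality gives, as $B\to\infty$,
\begin{equation}\label{lower}
\log|\Theta|\geq-C_2NJB+o(B).
\end{equation}

Let $T\geq J$. A term $t^b\gamma^t$ with $\gamma\geq e^{-T}$ in the expansion of some $g_i$ involves a product of $O(T)$ eigenvalues. The eigenvalues generate a group of rank $r$, so there are $O(T^r)$ possible values of $\gamma$. Also, $b\leq J+O(T)$. Hence there are at most $C_3T^{r+1}$ such pairs $(b,\gamma)$. Choose
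\[
T=(N/(2C_3))^{1/(r+1)},
\]
and note that $T/J\to\infty$ as $J\to\infty$. The linear combinations of the $g_i$ in which all these terms cancel form a space of dimension at least $N/2$. By~\eqref{leading}, each is $O(e^{-Tt})$. Every linear combination is $O(t^J)$. After a change of basis that does not depend on $B$, we obtain
\[
\log|\Theta|\leq-NTB/2+o(B).
\]
This contradicts~\eqref{lower} if $J$ was chosen so that $T>2C_2J$. Thus $\xi$ is algebraic over $L_0$.

Let $L\subset\mcf$ be generated over $L_0$ by $\xi,\sigma\xi,\sigma^2\xi,\ldots$. Since $\sigma L_0=L_0$, this extension is algebraic. The germ $z(t)$ that interpolates $z_k$ satisfies $\sigma z=f(z)$, so $L$ is contained in the finitely generated extension $L_0(z)$. Therefore $L/L_0$ is finite. We have $\sigma L\subseteq L$, and comparison of degrees gives $\sigma L=L$.

Adjoin $\sqrt{-1}$ to these fields. The extension defines, by normalization, a connected finite covering of $\C\times(\C^*)^r$. Its branch locus is a proper Zariski closed set, invariant under
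\[
(t,s_1,\ldots,s_r)\mapsto(t+1,\lambda_1s_1,\ldots,\lambda_rs_r).
\]
Every orbit of this map is Zariski dense, so the branch locus is empty. The fundamental group of $\C\times(\C^*)^r$ is $\Z^r$. Hence the covering is a quotient of the Galois covering obtained by extracting $M$th roots of all the $s_i$, for some $M$. This means that $\xi\in\C(t,\lambda_1^{t/M},\ldots,\lambda_r^{t/M})$, as required.
\end{proof}

\section{Quotients of exponential polynomials}

Let $\Gamma$ be a finitely generated torsion-free subgroup of $\C^*$. For a field $E\subseteq\C$, write $E[t][\Gamma]$ for the ring of exponential polynomials with roots in $\Gamma$ and coefficients in $E[t]$. It is a Laurent polynomial ring over $E[t]$. It has unique factorization, and its units are the terms $c\gamma^t$. Enlarging $E$ or $\Gamma$ gives a ring that is free as a module over the old one, and so does not change greatest common divisors.

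A vector
\[
U=(U_1,\ldots,U_n)=\sum_{\gamma\in\Pi}P_\gamma(t)\gamma^t
\]
with a set $\Pi$ of positive algebraic roots is \emph{reduced} if its coordinates have no common factor, its largest root is $1$, and some coefficient of $P_1$ equals $1$. Every nonzero vector with positive algebraic roots is proportional to a reduced one. For a reduced vector we put
\[
\Gamma=\langle\Pi\rangle\cong\Z^d,\qquad E=\Q(\Gamma).
\]

\begin{lemma}\label{lem:galois}
Let $U$ be reduced, with complex coefficients, and suppose that $[U(k)]$ is a rational point for all large $k$.
\begin{enumerate}
\item[(i)] The field $E$ is totally real and Galois over $\Q$. Its Galois group $G$ preserves $\Gamma$, and so embeds in $\GL_d(\Z)$.
\item[(ii)] The coefficients of $U$ lie in $E$, and $\lim[U(k)]$ is defined over $E$.
\item[(iii)] The group $G$ acts on $\Pi$ by permutations $\pi_\tau$ such that $\pi_\tau(\gamma)=\pi_\tau(1)\tau(\gamma)$ and $P_{\pi_\tau(\gamma)}$ is a constant multiple of $\tau(P_\gamma)$.
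\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be a field automorphism of $\C$, and let $U^\tau$ be obtained by applying $\tau$ to the roots and coefficients of $U$. Then $U^\tau(k)=\tau(U(k))$ is proportional to $U(k)$ for all large $k$. Let $M$ be the order of the torsion subgroup of $\langle\Gamma,\tau\Gamma\rangle$. The $M$th powers in this group form a torsion-free group $\Gamma'$.

For $j=0,1$, the sequences $U(Mk+j)$ and $U^\tau(Mk+j)$ are given by proportional vectors over $\C[k][\Gamma']$. Neither vector has a common factor, because raising to the $M$th power is injective on $\Gamma$ and on $\tau\Gamma$. Hence they differ by a unit:
\[
U^\tau(Mk+j)=c_j\eta_j^kU(Mk+j).
\]
Comparing roots gives $(\tau\Pi)^M=\eta_j\Pi^M$. Multiplication by $\eta_0/\eta_1$ preserves a finite subset of $\Gamma'$, so $\eta_0=\eta_1$. Define a permutation $\pi$ of $\Pi$ by $\tau(\gamma)^M=\eta_0\pi(\gamma)^M$. Comparing coefficients gives
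\[
\tau(P_\gamma)=c_0P_{\pi(\gamma)},\qquad \tau(\gamma)\tau(P_\gamma)=c_1\pi(\gamma)P_{\pi(\gamma)}.
\]
Thus $\tau(\gamma)=(c_1/c_0)\pi(\gamma)$. Taking $\gamma=1$ shows that $\tau(\gamma)=\pi(\gamma)/\pi(1)\in\Gamma$. Every automorphism of $\C$ therefore preserves $\Gamma$ and the real field $E$. This proves~(i).

The map $\pi$ is the only permutation of $\Pi$ that is a positive constant multiple of $\tau$. If $\tau$ fixes $E$, then $\pi$ is the identity, and the coefficient that equals $1$ forces $c_0=1$. So $\tau$ fixes all coefficients of $U$, and they lie in $E$. The limit of $[U(k)]$ is represented by the leading coefficient of $P_1$. This proves~(ii). The uniqueness of $\pi$ gives $\pi_{\tau\tau'}=\pi_\tau\pi_{\tau'}$, and~(iii) follows.
\end{proof}

We need the following theorem of Grieve and Wang~\cite{gw}, which extends work of Bugeaud, Corvaja, Zannier, and Levin and rests on the subspace theorem. Xiao~\cite{xiao} gives another proof. Let $F_1$ and $F_2$ be coprime exponential polynomials over a number field, whose roots generate a torsion-free group. Suppose that at every place $v$ some root has absolute value at least $1$. Then
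\begin{equation}\label{gcd}
\sum_v\min\big(0,\log\max(|F_1(k)|_v,|F_2(k)|_v)\big)=o(k).
\end{equation}
For a finite set $\Pi$ of positive algebraic numbers, put $h(\Pi)=\sum_v\max_{\gamma\in\Pi}\log|\gamma|_v$. By Kronecker's theorem, $h(\Pi)>0$ if $\Pi$ has at least two elements.

\begin{lemma}\label{lem:height}
Let $U$ be a vector of exponential polynomials with algebraic coefficients, with no common factor, and with a set $\Pi$ of positive algebraic roots. Then
\[
h([U(k)])=h(\Pi)k+o(k).
\]
\end{lemma}

\begin{proof}
The triangle inequality gives the upper bound $h(\Pi)k+O(\log k)$. For the lower bound, take two general rational linear combinations $F_1,F_2$ of the coordinates of $U$. Both have root set $\Pi$. They are coprime, since the combinations divisible by a given irreducible factor of $F_1$ form a proper subspace. Also, $h([U(k)])\geq h([F_1(k):F_2(k)])-O(1)$.

For each $\gamma\in\Pi$, the estimate~\eqref{gcd} applies to $\gamma^{-t}F_1$ and $\gamma^{-t}F_2$, and all of its terms are nonpositive. Let $\Sigma$ be a finite set of places outside which all elements of $\Pi$ have absolute value $1$. Any one choice of $\gamma$ gives
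\[
\sum_{v\notin\Sigma}\log\max(|F_1(k)|_v,|F_2(k)|_v)\geq-o(k).
\]
For $v\in\Sigma$, the choice that maximizes $|\gamma|_v$ gives
\[
\log\max(|F_1(k)|_v,|F_2(k)|_v)\geq k\max_{\gamma\in\Pi}\log|\gamma|_v-o(k).
\]
Add these inequalities.
\end{proof}

For a homomorphism $\nu:\Gamma\to\R$, define a derivation and a degree on $\R[t][\Gamma]$ by
\[
\partial_\nu\sum P_\gamma\gamma^t=\sum\nu(\gamma)P_\gamma\gamma^t,\qquad
\deg_\nu\sum P_\gamma\gamma^t=\max\{\nu(\gamma):P_\gamma\neq0\},
\]
with $\deg_\nu0=-\infty$. The degree of a product is the sum of the degrees. Both operations extend to the field of fractions, and the quotient rule gives
\begin{equation}\label{degree}
\deg_\mu(\partial_\nu\varphi)\leq\deg_\mu\varphi
\end{equation}
for all $\mu$, $\nu$, and $\varphi$. We write $\deg$ for $\deg_{\log}$. For $\varphi\neq0$,
\begin{equation}\label{size}
\log|\varphi(k)|=k\deg\varphi+O(\log k).
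\end{equation}
Let $\partial_1,\ldots,\partial_d$ be the derivations attached to a basis of $\operatorname{Hom}(\Gamma,\Z)$. They commute with $\sigma$.

\begin{lemma}\label{lem:rank}
Let $U$ be reduced, with real coefficients and $U_1\neq0$. If the field generated over $\R$ by the ratios $\varphi_i=U_i/U_1$ is mapped into itself by $\sigma$, then the matrix $(\partial_b\varphi_i)$ has rank $d$.
\end{lemma}

\begin{proof}
Over the field of fractions of $\R[t][\Gamma]$, consider the space of vectors $(c_1,\ldots,c_d)$ such that $\sum c_b\partial_b$ kills every $\varphi_i$. Such a derivation also kills every $\sigma\varphi_i$, so the space is stable under $\sigma^{-1}$. Its reduced echelon basis is therefore fixed by $\sigma$. An element of $\mcf$ fixed by $\sigma$ takes a single value at all large integers, and so is constant.

If the rank were less than $d$, there would thus be a nonzero $\nu:\Gamma\to\R$ with $\partial_\nu\varphi_i=0$ for all $i$. Then $\partial_\nu U=\kappa U$, where $\kappa=\partial_\nu U_1/U_1$. Since $U$ has no common factor, $\kappa\in\R[t][\Gamma]$. By~\eqref{degree}, $\deg_\mu\kappa\leq0$ for every $\mu$, and so $\kappa\in\R[t]$. Hence $\nu(\gamma)=\kappa$ for all $\gamma\in\Pi$. But $\Pi$ contains $1$ and generates $\Gamma$, so $\nu=0$. This is a contradiction.
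\end{proof}

\section{Limits that are not totally real}

The next lemma is the standard linearization of the algorithm (see~\cite{knight}), restricted to the column space in order to remove the eigenvalue $0$.

\begin{lemma}\label{lem:linear}
Let $Z$ be the column space of $A$. The points $z_k=[1/x_k]$, for $k\geq1$, form an orbit of the rational map
\[
f(z)=A\big(1/(A^t(1/z))\big)
\]
of $\PP(Z)$. They converge to a fixed point $p$ at which $f$ is regular, and all eigenvalues of $f'(p)$ lie in $(0,1)$.
\end{lemma}

\begin{proof}
Only the last assertion needs proof. Write $S=S(A)=DAD'$. The change of variable $z\mapsto Dz$ replaces $A$ by $S$ and replaces $p$ by $[x_0]$. At the vector $x_0=(1,\ldots,1)^t$, the derivative of $z\mapsto 1/z$ is $-I$. Hence $f'(p)$ is conjugate to the map induced by $SS^t$ on the column space of $S$ modulo $\R x_0$. The symmetric matrix $SS^t$ is positive definite on the column space of $S$. It is also a stochastic matrix with positive coordinates. By Perron's theorem, its eigenvalue $1$ is simple and all other eigenvalues are smaller.
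\end{proof}

By~\eqref{xy}, the coordinates of $A^{(2k+1)}$ and $A^{(2k+2)}$, and the ratios of coordinates of $x_k$ and of $y_k$, are rational functions of $z_k$ that are regular at $p$. Section~\ref{sec:orbits} applies to all of them, in a rational affine chart of $\PP(Z)$. Suppose that a sequence $\xi(k)$ of this kind has an irrational limit $\alpha$. Then the germ $\xi-\alpha$ is nonzero, and~\eqref{leading} gives a constant $C$ such that
\begin{equation}\label{slow}
|\xi(k)-\alpha|\geq e^{-Ck}\qquad\text{for all large }k.
\end{equation}

\begin{theorem}\label{thm:real}
Let $R$ be a rational function over $\Q$ of the coordinates of an $n\times n$ matrix, regular at $S(A)$. Suppose that $\alpha=R(S(A))$ is not totally real. For large $\ell$, write $R(A^{(\ell)})=a_\ell/b_\ell$ in lowest terms, with $b_\ell>0$. For all $C>0$ and $\delta>0$, the sets
\[
\{\ell:\log b_\ell\leq C\ell\}\qquad\text{and}\qquad\{\ell:|\alpha-a_\ell/b_\ell|\leq b_\ell^{-\delta}\}
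\]
are sparse.
\end{theorem}

\begin{proof}
We have $h(a_\ell/b_\ell)=\log b_\ell+O(1)$. Suppose that the first set is not sparse. Then its even part or its odd part is not sparse. By Lemma~\ref{lem:linear} and Theorem~\ref{thm:orbit}, the points $[1:a_\ell/b_\ell]$ with $\ell$ of that parity are eventually given by a reduced vector of exponential polynomials. By Lemma~\ref{lem:galois}, $\alpha$ is totally real, contrary to hypothesis. By~\eqref{slow}, the second set is contained in a set of the first kind.
\end{proof}

The argument works for every rational iteration that satisfies the hypotheses of Theorem~\ref{thm:orbit}, and the condition on the eigenvalues cannot be dropped. For example, the powers of $1+2^{1/3}$ give a projective linear iteration that approximates $2^{1/3}$ with positive exponent. Its two eigenvalues at the limit are not real.

\section{The exponent and the degree of the limit}

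\begin{theorem}\label{thm:degree}
Suppose that $K(A)\neq\Q$ and $\omega(A)>0$. There is a positive integer
\[
d\leq1/\omega(A)
\]
such that $K(A)$ is contained in a totally real Galois extension of $\Q$ whose group is isomorphic to a subgroup of $\GL_d(\Z)$.
\end{theorem}

\begin{proof}
Let $0<\delta<\omega(A)$. It suffices to prove the assertion with $d\leq1/\delta$. The $\ell$th iterate of $(A^{(1)})^t$ is $(A^{(\ell+1)})^t$. We may therefore assume that the even solutions $\ell=2k$ of~\eqref{exponent} are not sparse. By~\eqref{slow}, these solutions satisfy
\[
h([x_k])\leq\log q_{2k}+O(1)=O(k).
\]
Theorem~\ref{thm:orbit}, applied to each ratio of coordinates, gives a reduced vector $X$ with $[x_k]=[X(k)]$ for all large $k$. Let $\Gamma$, $d$, $E$, and $G$ be attached to $X$ as in Lemma~\ref{lem:galois}. Then $K(A)\subseteq E$, and so $d\geq1$. We shall bound $d$ by estimating a Jacobian determinant from above and below.

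Since $y_{k-1}=1/(A^tx_{k-1})$, there is a vector $Y$ over $E[t][\Gamma]$, with no common factor, such that $[y_{k-1}]=[Y(k)]$ for large $k$. Since $x_k=1/(Ay_{k-1})$, the exponential polynomial
\begin{equation}\label{H}
H=X_i\cdot(AY)_i
\end{equation}
does not depend on $i$. The coordinates of $A^{(2k)}$ are $a_{i,j}X_i(k)Y_j(k)/H(k)$. The vector $(a_{i,j}X_iY_j)_{i,j}$ has no common factor. Let $\Pi'$ be its root set, and put $\eta=h(\Pi')$. The set $\Pi'$ contains the roots of $H$. It has at least two elements because $X$ has at least two roots, and so $\eta>0$. The integer matrix $q_{2k}A^{(2k)}$ has relatively prime coordinates and row sums $q_{2k}$. By Lemma~\ref{lem:height},
\[
\log q_{2k}=\eta k+o(k).
\]

Let $\varphi_i=X_i/X_1$, and let $c_i>0$ be its limit. For infinitely many $k$ we have $\varphi_i(k)-c_i=O(q_{2k}^{-\delta})$. By~\eqref{size}, $\deg(\varphi_i-c_i)\leq-\delta\eta$ and $\deg\varphi_i=0$. Applying~\eqref{degree} to $\varphi_i-c_i$ gives
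\[
\deg(\partial_b\varphi_i/\varphi_i)\leq-\delta\eta.
\]
The point $[x_{k+1}]$ is a rational function of $[x_k]$. By Lemma~\ref{lem:rank}, the matrix $(\partial_b\varphi_i/\varphi_i)$ has a nonzero $d\times d$ minor $\Delta$, and
\begin{equation}\label{upperDelta}
\deg\Delta\leq-d\delta\eta.
\end{equation}

We claim that $W=H\Delta$ lies in $E[t][\Gamma]$. By~\eqref{H}, each $X_i$ is a unit times a product of irreducible factors of $H$. Each row of the minor is therefore a constant row plus an integer linear combination of the rows
\[
(\partial_1\Phi/\Phi,\ldots,\partial_d\Phi/\Phi),
\]
where $\Phi$ runs over the distinct irreducible factors of $H$. Expand $\Delta$ by multilinearity. A term that uses the same $\Phi$ twice is zero. So the denominator of each remaining term divides $H$, which proves the claim.

By~\eqref{degree}, $\deg_\mu\Delta\leq0$ for every $\mu$, and so $\deg_\mu W\leq\deg_\mu H$. Take $\mu=\log|\cdot|_v$. We find that every root of $W$ or $H$ has $v$-adic absolute value at most $\max_{\gamma\in\Pi'}|\gamma|_v$. The triangle inequality now gives
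\[
h(\Delta(k))=h([H(k):W(k)])\leq\eta k+O(\log k).
\]

The group $G$ acts on the field of fractions of $E[t][\Gamma]$ through roots and coefficients, with $(\tau\varphi)(k)=\tau(\varphi(k))$. It fixes every $\varphi_i$, since $\varphi_i(k)$ is rational. For $\nu\in\operatorname{Hom}(\Gamma,\Z)$ we have $\tau\partial_\nu=\partial_{\nu\circ\tau^{-1}}\tau$. Thus $\tau$ changes $\partial_1,\ldots,\partial_d$ by a matrix in $\GL_d(\Z)$, and $\tau\Delta=\pm\Delta$. It follows that $\Delta(k)^2$ is a nonzero rational number for large $k$. Hence
\[
\log|\Delta(k)|\geq-h(\Delta(k))\geq-\eta k+O(\log k).
\]
By~\eqref{size} and~\eqref{upperDelta}, $d\delta\eta\leq\eta$, and so $d\leq1/\delta$.
\end{proof}

\begin{corollary}
Let $D=[K(A):\Q]>1$ and $\omega(A)>0$.
\begin{enumerate}
\item[(i)] The degree $D$ divides $(2\lfloor1/\omega(A)\rfloor)!$. In particular, $\omega(A)\leq1/2$ if $D>2$. As $D\to\infty$, uniformly in $n$ and $A$,
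\[
\omega(A)\leq(2+o(1))\frac{\log\log D}{\log D}.
\]
\item[(ii)] If a prime $p$ divides $D$, then $\omega(A)\leq1/(p-1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Minkowski's theorem~\cite[Section~1]{serre}, the exponent of a prime $p$ in the order of a finite subgroup of $\GL_d(\Q)$ is at most $\sum_{j\geq0}\lfloor d/(p^j(p-1))\rfloor$. This sum is zero if $d<p-1$. It is always at most $\sum_{j\geq1}\lfloor2d/p^j\rfloor$, which is the exponent of $p$ in $(2d)!$.
\end{proof}

\begin{corollary}
If $K$ is a real multiquadratic field of degree $2^s>1$, then
\[
\sup\{\omega(A):K(A)=K\}=1/s,
\]
where $A$ ranges over positive rational square matrices of all sizes.
\end{corollary}

\begin{proof}
The lower bound is Corollary~\ref{cor:tensor}. For the upper bound, a Sylow $2$-subgroup of the group in Theorem~\ref{thm:degree} maps onto $(\Z/2\Z)^s$. Every finite $2$-subgroup of $\GL_d(\Q)$ is conjugate to a group of signed permutation matrices~\cite[Section~1]{serre}, and so acts faithfully on $2d$ points. By a theorem of Kov\'acs and Praeger~\cite{kp}, an abelian $2$-quotient of a permutation group on $2d$ points has order at most $2^d$. Therefore $s\leq d\leq1/\omega(A)$.
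\end{proof}

\section{Simultaneous approximation by rows}

A single row can have a much smaller denominator than the whole matrix, as Theorem~\ref{thm:pell} shows. The following result is a converse to that theorem.

\begin{theorem}\label{thm:rows}
Let $K(A)\neq\Q$ and $\delta>0$. Suppose that, for a set of $\ell$ that is not sparse, some row or column of $A^{(\ell)}$ has a common denominator $q$ and lies within $q^{-1-\delta}$ of the corresponding row or column of $S(A)$. Then $K(A)$ is a real quadratic field.
\end{theorem}

\begin{proof}
Passing to $(A^{(1)})^t$ if necessary, we may assume that the hypothesis holds for one fixed row. Let $[c]=\lim[y_k]$, with $c_1=1$, and let $c^{(1)}=c,\ldots,c^{(D)}$ be the conjugates of $c$. Here $D=[K(A):\Q]\geq2$. By~\eqref{xy},
\[
\|y_k/y_{k,1}-c\|\ll e^{-(1+\delta)h([y_k])}
\]
on a set of $k$ that is not sparse. By~\eqref{slow}, $h([y_k])=O(k)$ on this set. Theorem~\ref{thm:orbit} gives a reduced vector $Y=\sum_{\gamma\in\Pi}P_\gamma\gamma^t$ with $[y_k]=[Y(k)]$ for large $k$. We use the notation of Lemma~\ref{lem:galois} for $Y$.

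Let $e^{-\rho}$ be the largest root of $Y-Y_1c$. Lemma~\ref{lem:height} gives $\rho\geq(1+\delta)h(\Pi)>h(\Pi)$. Put $\psi(\gamma)=\rho+\log\gamma$. If $\psi(\gamma)>0$, then $\gamma$ is not a root of $Y-Y_1c$, and so $P_\gamma\in E[t]c$. For each $\gamma\in\Pi$, the product formula gives
\[
h(\Pi)=\sum_v\max_{\gamma'\in\Pi}\log|\gamma'/\gamma|_v
\geq\frac1{|G|}\sum_{\tau\in G}\max_{\gamma'\in\Pi}\log\tau(\gamma'/\gamma)
=-\frac1{|G|}\sum_{\tau\in G}\log\pi_\tau(\gamma).
\]
Therefore
\begin{equation}\label{average}
\sum_{\tau\in G}\psi(\pi_\tau(\gamma))>0\qquad\text{for all }\gamma\in\Pi.
\end{equation}

\emph{Claim.} Let $\Pi_1,\ldots,\Pi_e$ be a partition of $\Pi$ whose blocks are permuted transitively by $G$, and suppose that $\psi\leq0$ outside $\Pi_1$. For any choice of $\gamma_j\in\Pi_j$, the numbers $\gamma_2/\gamma_1,\ldots,\gamma_e/\gamma_1$ are multiplicatively independent.

To prove this, let $b_{i,j}$ be the sum of $\psi(\pi_\tau(\gamma_j))$ over those $\tau$ for which $\pi_\tau(\Pi_i)=\Pi_1$. We have $b_{i,j}\leq0$ for $i\neq j$, and the column sums are positive by~\eqref{average}. So $(b_{i,j})$ is strictly diagonally dominant, and is nonsingular. If $\prod\gamma_j^{m_j}=1$ and $\sum m_j=0$, then $\sum_jm_j\psi(\pi_\tau(\gamma_j))=0$ for every $\tau$. Thus $(m_j)$ is in the kernel of $(b_{i,j})$, and the claim follows.

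\emph{Step 1: the orbit is dense in a linear space.}
By~\eqref{average} and Lemma~\ref{lem:galois}(iii), every $P_\gamma$ lies in $E[t]c^{(j)}$ for some $j$. Let $\Pi_j$ be the set of roots belonging to $c^{(j)}$, and write
\[
Y=T_1c^{(1)}+\cdots+T_Dc^{(D)},
\]
where $T_j$ has root set $\Pi_j$. The claim applies to this partition. Let $\gamma_j=\max\Pi_j$, so that $\gamma_1=1$. Then $\gamma_2,\ldots,\gamma_D$ are multiplicatively independent, and $d\geq D-1$. Distinct monomials in $T_2/T_1,\ldots,T_D/T_1$ have distinct rates of growth, so these ratios are algebraically independent over $\R$. If $V$ is the real span of the $c^{(j)}$, then the points $[y_k]$ with $k$ large are Zariski dense in $\PP(V)$.

The ratios $Y_i/Y_1$ span a space of dimension at most $\dim V$ that contains the constants. By Lemma~\ref{lem:rank}, $d\leq\dim V-1$. Hence $d=D-1$, and the $c^{(j)}$ form a basis of $V$.

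\emph{Step 2: the algorithm is linear on this space.}
The map
\[
g(y)=1/\big(A^t(1/(Ay))\big)
\]
sends $y_k$ to $y_{k+1}$. By density it preserves $\PP(V)$. Also by density, $1/y$ lies in the column space of $A^t$ for every positive $y\in V$. Near $[c]$, inversion therefore identifies $g$ on $\PP(V)$ with the restriction to an invariant submanifold of the map of Lemma~\ref{lem:linear} for $A^t$. So the eigenvalues $\lambda_1,\ldots,\lambda_d$ of $g$ on $\PP(V)$ at $[c]$ lie in $(0,1)$.

Apply Lemma~\ref{lem:PD} on $\PP(V)$. The ratios $T_j/T_1$ are the values of analytic coordinates at $[c]$. Hence the $d$ independent numbers $\gamma_2,\ldots,\gamma_D$ are products of those $\lambda_i$ for which $w_i\neq0$. It follows that the $\lambda_i$ are multiplicatively independent and that all $w_i$ are nonzero constants. Since $w_i\lambda_i^k\ll\|y_k/y_{k,1}-c\|$, we have
\begin{equation}\label{deep}
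\lambda_i\leq e^{-\rho}\qquad(1\leq i\leq d).
\end{equation}

We show that $Y$ is a polynomial in $t$ and the $\lambda_i^t$. The $\gamma_j$ generate a subgroup of finite index in $\Gamma$, so $\Gamma\subseteq\langle\lambda_1^{1/M},\ldots,\lambda_d^{1/M}\rangle$ for some $M$. Put $s_i=\lambda_i^{t/M}$. Multiply $Y$ by a Laurent monomial in the $s_i$ to obtain a vector $\widetilde Y$ over $\R[t,s_1,\ldots,s_d]$ with no common factor. There are convergent power series $\Psi_j$ such that
\[
\widetilde Y_j(t,s)=\widetilde Y_1(t,s)\Psi_j(s_1^M,\ldots,s_d^M).
\]
By uniqueness of expansions, this is an identity in independent variables $t$ and $s$. If $\widetilde Y_1(t_0,0)=0$ for some $t_0\in\C$, then all coordinates of $\widetilde Y$ vanish on a hypersurface near $(t_0,0)$, which is impossible without a common factor. So $\widetilde Y_1(t,0)$ is a nonzero constant. The largest root of $\widetilde Y$ is then $1$, and $\widetilde Y=Y$. Multiplying any $s_i$ by an $M$th root of unity gives a proportional polynomial vector with no common factor and with the same $Y_1(t,0)$. That vector must be $Y$. Thus $Y$ is a polynomial in $t$ and the $s_i^M$.

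By~\eqref{deep}, $\psi\leq0$ on $\Pi\setminus\{1\}$. By~\eqref{average}, $G$ is transitive on $\Pi$. The claim now applies to the partition into single points, and gives $|\Pi|\leq d+1=D$. Hence $\Pi_j=\{\gamma_j\}$ for all $j$. The coefficient $P_1=Y_1(t,0)c$ is constant, and so are its conjugates. Therefore $T_j$ is a constant multiple of $\gamma_j^t$. By density, $g$ agrees on $\PP(V)$ with the invertible linear map $c^{(j)}\mapsto\gamma_jc^{(j)}$.

\emph{Step 3: the algorithm contracts a hyperplane.}
Consider the linear forms $L_i(y)=(Ay)_i$ on $V$. All are positive at $c$. Thus, if $L_i=b_iL_1$ for a constant $b_i$, then $b_i>0$. At a general point of the hyperplane $L_1=0$, the vector $(L_1/L_i)_i$ is regular. Its value $x^*$ has $i$th coordinate $1/b_i$ if $L_i=b_iL_1$, and $0$ if $L_i$ is not proportional to $L_1$. The vector $x^*$ is nonnegative and nonzero, so $A^tx^*$ is positive. Hence $g$ sends a general point of this hyperplane to the single point $[1/(A^tx^*)]$. By Step~2, a hyperplane of $\PP(V)$ must be a point. Therefore $D=2$.
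\end{proof}

\section{Denominators for $3\times3$ matrices}\label{sec:three}

For nonsingular $3\times3$ matrices, the sparse exceptional set in~\eqref{exponent} can be removed by means of a theorem of Xie~\cite[Theorem~1.17]{xie}. We need the following case. If $f$ is a birational map of $\PP^2$ over $\Q$ and a rational point $x$ has a well-defined, Zariski dense orbit, then
\[
\lim_{k\to\infty}h(f^k(x))^{1/k}=\lim_{k\to\infty}(\text{degree of }f^k)^{1/k}.
\]

\begin{theorem}\label{thm:three}
If $A$ is a nonsingular $3\times3$ matrix and $[K(A):\Q]>2$, then
\[
\lim_{\ell\to\infty}(\log q_\ell)^{1/\ell}=2.
\]
For each $\delta>0$, inequality~\eqref{exponent} has only finitely many solutions.
\end{theorem}

\begin{proof}
The maps $x\mapsto1/(A^tx)$ and $y\mapsto1/(Ay)$ are quadratic birational maps of $\PP^2$. Let $f$ be their composite, so that $f([x_k])=[x_{k+1}]$. Each of the two maps contracts curves only to coordinate points. Each is regular at all nonnegative points and sends them to positive points. So no composition of these maps sends a curve to a point of indeterminacy of the next map. The degrees therefore multiply, and $f^k$ has degree $4^k$.

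Suppose that the orbit $[x_k]$ is not Zariski dense. It is infinite, since its limit is irrational. Because $\mce$ is a domain, a tail of the orbit is dense in an irreducible curve over $\Q$. This curve is geometrically irreducible, since its rational points are dense. The map $f$ induces an automorphism of infinite order of the smooth projective model of the curve. On that model the orbit has a finite, nonempty set of accumulation points, all lying over $\lim[x_k]$, and the automorphism permutes them. On a curve of positive genus, an automorphism with a periodic point has finite order. So the model is $\PP^1$ over $\Q$, and the accumulation points are fixed points of a rational M\"obius transformation. They have degree at most $2$, which contradicts $[K(A):\Q]>2$.

By Xie's theorem, $h([x_k])^{1/k}\to4$. The same holds for $[y_k]$, because
\[
h([y_k])\leq2h([x_k])+O(1),\qquad h([x_{k+1}])\leq2h([y_k])+O(1).
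\]
By~\eqref{xy}, $\log q_\ell$ differs by $O(1)$ from the sum of the heights of the two scaling vectors. This gives the limit. The last assertion follows from~\eqref{slow}.
\end{proof}

For example, the matrix~\eqref{cube} has determinant $-1$ and limit field $\Q(2^{1/3})$. After $\ell$ steps its common denominator has $2^{\ell+o(\ell)}$ digits, while only $O(\ell)$ digits of the limit are correct.

\section{Open problems}

\begin{problem}
Is there a matrix with $\omega(A)>0$ whose limit field is not multiquadratic? The first case is a totally real cubic field, for which Theorem~\ref{thm:degree} gives $\omega(A)\leq1/2$.
\end{problem}

\begin{problem}
Is $[K(A):\Q]\leq2^{1/\omega(A)}$ whenever $\omega(A)>0$? Corollary~\ref{cor:tensor} shows that this would be best possible.
\end{problem}

\begin{problem}
Can ``sparse'' be replaced by ``finite'' in Theorems~\ref{thm:real} and~\ref{thm:rows}?
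\end{problem}

\begin{problem}
Let $A$ be nonsingular, with $n\geq4$, and suppose that the points $[x_k]$ are Zariski dense in $\PP^{n-1}$. Does $(\log q_\ell)^{1/\ell}$ tend to $n-1$?
\end{problem}

\end{document}
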